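\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\res}{\operatorname{res}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kd}{K_{\mathrm{det}}}
\newcommand{\Kr}{K_{\mathrm{rand}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Optimal Parallel Speed-Up of Remotest Operator Control String-Averaging Methods in Feasibility-Seeking}}
\author{Claude}
\date{Autonomous unpublished manuscript}

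\begin{document}
\maketitle

\begin{abstract}
In a string-averaging method with remotest operator control, every string of constraints reports the projection of the current point onto its farthest set, and these reports are combined into a new point. We determine how much can be gained by running several strings in parallel, when the strings and the combining step are chosen in the best possible way. Suppose that $m$ closed and convex sets in a Hilbert space have a common point within distance $R$ of the starting point, that a point within distance $\varepsilon$ of every set is sought, and that $J\le m$ strings are available in each round. Put $n=R/\varepsilon$. Up to logarithmic factors, the optimal number of rounds is $\min\{n^2,n\sqrt{m/J}\}$ for deterministic methods and $n+\min\{n^2,n\sqrt m\}/J$ for randomized methods. Thus random strings give a linear speed-up, until the speed attainable with all $m$ projections is reached, whereas deterministic strings give a speed-up of at most about $\sqrt J$. The two bounds agree for $J=1$ and for $J=m$, but in between they can be quadratically apart. For affine sets, the deterministic bound is exact up to absolute constants.
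\end{abstract}

\noindent Keywords: String-averaging; Skeletal string-averaging; Remotest operator control; Convex feasibility problem; Parallel speed-up; Oracle complexity.

\section{Introduction}

A parallel algorithm is judged by the number of steps that it saves when more processors are added. In the string-averaging (SA) scheme of Censor, Elfving and Herman \cite{CEH}, the units of parallel work are lists of constraint indices, called ``strings''. All strings act on the same point, and a synchronizing step merges their end-points. The convergence of SA methods, and their linear convergence under regularity assumptions, are well understood; see, e.g., \cite{CZ,BRZ}. These results hold for large classes of strings and weights, and they do not tell the user how much an additional string is worth.

Censor, Nisenbaum and Reich \cite{CNR} recently proposed the Skeletal SA scheme, in which both the response of a string and the combining step are left free. Within it they studied remotest operator control (ROC), where each string answers with its most violated constraint. They proved strong convergence under bounded regularity when the answers are convexly combined, and they asked about other combining steps. This leads to the following question. If $J$ strings may report their remotest sets in every round, how many rounds does the best method need?

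We answer this question for the convex feasibility problem with $m$ sets. Let $R$ bound the distance from the starting point to the intersection, let $\varepsilon$ be the required distance to each of the sets, and let $n:=R/\varepsilon$. Up to logarithmic factors, the optimal numbers of rounds for deterministic and for randomized methods are
\begin{equation}\label{eq:summary}
\Kd\approx\min\Big\{n^2,\;n\sqrt{m/J}\Big\}
\qquad\text{and}\qquad
\Kr\approx n+\frac{\min\{n^2,\;n\sqrt m\}}{J};
\end{equation}
see Theorems \ref{thm:rand} and \ref{thm:det}. In particular, about $n$ random strings do as well as the knowledge of all $m$ projections, and $m$ then enters only through its logarithm. A deterministic method gains essentially nothing from its strings as long as $J\le m/n^2$. We also show that the linear speed-up is lost if the combining step is a convex combination, or if the strings form a fixed partition.

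The end-points $J=1$ and $J=m$ have a long history. A single string containing all indices gives the remotest set control of \cite{Agmon,MS}, which needs $O(n^2)$ rounds. It supplies a subgradient of a maximum of $m$ smooth functions, and bundle methods for such functions were analyzed in \cite{ZS,LZ}; the accelerated bound of \cite{LZ} is linear in $m$. With $m$ strings of length one, Nesterov's minimax method \cite[Section 2.3]{Nes04} needs $O(n)$ rounds. Greedy choices within blocks were studied in \cite{KRZ}, greedy choices within random samples in \cite{DHN}, and averages of random projections in \cite{NRP}. When the constraints can only be evaluated individually, the results of Carmon et al.\ \cite{CJJS} for maxima of convex functions give about $mn^{2/3}+n\sqrt m$ evaluations, and the first term cannot be avoided in their model. To our knowledge, the dependence on $J$ in (\ref{eq:summary}) has not been determined before.

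Our proofs use several known tools. The randomized method relies on entropic smoothing \cite{Nes05}, on Lan's accelerated stochastic method \cite{Lan} and on Allen-Zhu's Katyusha method \cite{AZ}. The deterministic method relies on proximal bundle steps \cite{Kiwiel}, on a logarithmic barrier as in \cite{GV}, on dual ascent estimates of the kind used in \cite{SSZ}, and on restarted undamped momentum; see, e.g., \cite{SCF}. The lower bounds start from the chains and resisting oracles of \cite{NY,Nes04} and from the constructions of Woodworth and Srebro \cite{WS}, who separated deterministic from randomized methods for finite sums.

Three ingredients are specific to strings. First, a few nested random strings turn remotest answers into an exact sample from the Gibbs distribution on the constraints, and its variance can be reduced without knowing the normalizing constant. Second, if a string consists of constraints with nearly equal \emph{predicted} violations, then its remotest set is, nearly, the one whose prediction is worst. Third, against a deterministic method, an adversary can make all $J$ strings report the same new direction, however they are chosen.

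Section \ref{sec:prel} collects the facts that we need. The model and the two methods are described in Section \ref{sec:scheme}, and all bounds are proved in Section \ref{sec:main}. Section \ref{sec:concl} discusses the scope of the results and what remains open.

\section{Preliminaries}\label{sec:prel}

Throughout, $\HH$ is a real Hilbert space, $I:=\{1,\dots,m\}$ with $m\ge2$, and $(C_i)_{i\in I}$ are closed and convex subsets of $\HH$ with intersection $C\neq\emptyset$. We write $P_i$ for the metric projection onto $C_i$ and
\[
\res(x):=\max_{i\in I}d(x,C_i)
\]
for the residual of $x$. All constants implied by $O(\cdot)$ are absolute. Recall that $Id-P_i$ is nonexpansive, that it is the gradient of $\frac12d(\cdot,C_i)^2$, and that
\begin{equation}\label{eq:fejer}
\|P_ix-z\|^2\le\|x-z\|^2-d(x,C_i)^2\qquad(z\in C_i).
\end{equation}
For these facts, and the other facts from convex analysis below, see, e.g., \cite{BC}.

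\begin{defn}
A convex function $f:\HH\to\mathbb R$ is $b$-smooth if it has a $b$-Lipschitz gradient. Its Bregman distance is $D_f(w,y):=f(w)-f(y)-\ip{\nabla f(y)}{w-y}$.
\end{defn}

\begin{prop}\label{prop:smooth}
Let $f$ be convex and $b$-smooth. Then $D_f(w,y)\le\frac b2\|w-y\|^2$. If an affine function $\ell$ with gradient $g$ satisfies $\ell\le f$ on $\HH$, then
\[
\|\nabla f(x)-g\|^2\le2b\,(f(x)-\ell(x))\qquad(x\in\HH).
\]
In particular, $\|\nabla f(w)-\nabla f(y)\|^2\le2bD_f(w,y)$.
\end{prop}

The first assertion is the descent lemma. The second follows by applying it to the nonnegative function $f-\ell$ along a gradient step of size $1/b$.

For $\sigma>0$, the function $x\mapsto(\sigma^2+d(x,C_i)^2)^{1/2}$ is convex, $1$-Lipschitz and $(1/\sigma)$-smooth. Indeed, its gradient is the composition of $Id-P_i$ with the $(1/\sigma)$-Lipschitz map $v\mapsto v/(\sigma^2+\|v\|^2)^{1/2}$. Its value and its gradient at $x$ are known once $P_ix$ is known.

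Next, we recall two properties of the Moreau envelope; see, e.g., \cite[Chapter 12]{BC}.

\begin{prop}\label{prop:moreau}
Let $\Psi:\HH\to\mathbb R$ be continuous and convex, let $B$ be a closed ball, and let $\mu>0$. Put $V(y):=\min_{x\in B}\{\Psi(x)+\frac\mu2\|x-y\|^2\}$. If $x$ is the minimizer and $h:=\mu(y-x)$, then
\[
\Psi(w)\ge\Psi(x)+\ip h{w-x}\quad(w\in B),\qquad V(y')\ge V(y)+\ip h{y'-y}\quad(y'\in\HH).
\]
\end{prop}

We also need three facts from probability theory.

\begin{prop}\label{prop:prob}
Let $\xi_1,\dots,\xi_m$ be independent standard Gumbel variables, that is, $\Pr(\xi_i\le t)=\exp(-e^{-t})$.
\begin{enumerate}
\item[(i)] For every $a\in\mathbb R^m$, the index maximizing $a_i+\xi_i$ equals $j$ with probability $e^{a_j}/\sum_ie^{a_i}$; see, e.g., \cite{MTM}.
\item[(ii)] Call $k$ a record if $\xi_k>\xi_j$ for all $j<k$. The events that $k$ is a record, $k=1,\dots,m$, are independent and have probabilities $1/k$ \cite{Renyi}.
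\item[(iii)] If a random variable satisfies $|Y|\le c$, then $\ln\E e^{Y}-\E Y\le c^2/2$ \cite{Hoeffding}.
\end{enumerate}
\end{prop}

\section{The Skeletal ROC Algorithmic Scheme}\label{sec:scheme}

We use the string responses of \cite{CNR} and leave everything else in the Skeletal SA scheme free. The starting point is taken to be the origin.

\begin{defn}
A string is a nonempty ordered subset $S$ of $I$. Its answer at $y\in\HH$ is the pair $(i,P_iy)$, where $i$ is the first index in $S$ that maximizes $d(y,C_i)$ over $S$. In the methods that we construct, strings are listed in increasing order.
\end{defn}

\begin{algorithm}[H]
\caption{\textbf{The Skeletal ROC scheme with $J$ strings}}\label{alg:skeletal}
Initialization: The numbers $m$, $J$, $R$ and $\varepsilon$ are given. The sets are unknown.\\
Iterative Step (one round): As a function of all earlier answers, choose a point $y\in\HH$ and at most $J$ strings. Receive the answers of these strings at $y$.\\
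Output: A point of $\HH$, chosen as a function of all answers.
\end{algorithm}

The strings may overlap, may have any lengths, and may change from round to round. No linearity, continuity or memory restriction is placed on the choices.

\begin{defn}
A deterministic method is an instance of Algorithm \ref{alg:skeletal}, and a randomized method is a random choice of a deterministic one, made independently of the sets. We denote by $\Kd$ the least number of rounds in which some deterministic method outputs a point $x$ with $\res(x)\le\varepsilon$ for every family with $d(0,C)\le R$. We denote by $\Kr$ the corresponding number for randomized methods that succeed with probability at least $2/3$ on every such family.
\end{defn}

From now on $1\le J\le m$, and
\[
n:=R/\varepsilon\ge10,\qquad L:=\lceil m/J\rceil .
\]
Unless stated otherwise, $B$ is the closed ball of radius $R$ about the origin, and $z$ is a point of $C\cap B$.

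\begin{rem}
In \cite{CNR} the strings of each round are required to be fit, that is, to cover $I$. For $J\ge2$ this requirement changes $\Kd$ and $\Kr$ by a factor of at most $2$, because one string in each round can be reserved for $I$ itself.
\end{rem}

\subsection{The random-strings method}

Put $\sigma:=\varepsilon/3$ and $\nu:=\sigma/\ln(em)$, and define
\[
\varphi_i(x):=\sqrt{\sigma^2+d(x,C_i)^2},\qquad
\Theta(x):=\nu\ln\sum_{i\in I}e^{\varphi_i(x)/\nu},\qquad
q_i(x):=e^{(\varphi_i(x)-\Theta(x))/\nu}.
\]
Then $q(x)$ is a probability vector, $\Theta$ is convex and $1$-Lipschitz, $\nabla\Theta=\sum_iq_i\nabla\varphi_i$, and
\begin{equation}\label{eq:theta}
\res(x)\le\Theta(x)\quad(x\in\HH),\qquad\Theta(z)\le2\sigma .
\end{equation}
The vector $q(y)$ depends on all $m$ distances. Nevertheless, the following procedure samples from it after seeing only a few of them.

\begin{algorithm}[H]
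\caption{\textbf{Sampling by nested strings}}\label{alg:sample}
Initialization: Given $y$, draw independent standard Gumbel variables $(\xi_i)_{i\in I}$ and put $S:=I$.\\
Iterative Step: While $S\ne\emptyset$, receive the answer $(j,P_jy)$ of $S$ at $y$, and replace $S$ by $\{i\in I\mid\xi_i>\xi_j\}$.\\
Output: The answer $(j,P_jy)$, among those received, with the largest $\varphi_j(y)/\nu+\xi_j$.
\end{algorithm}

If $i$ has the law $q(y)$, then $\nabla\varphi_i(y)$ is an unbiased estimate of $\nabla\Theta(y)$. We call it the \emph{plain estimate}. A second estimate uses a reference point $w$ at which all $m$ projections are known. Let $i$ and $j$ be independent, with laws $q(y)$ and $q(w)$, respectively. The \emph{corrected estimate} is
\begin{equation}\label{eq:est}
g:=\nabla\Theta(w)+\nabla\varphi_i(y)-\nabla\varphi_i(w)+t_{ij}\big(\nabla\varphi_i(w)-\nabla\varphi_j(w)\big),
\end{equation}
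where
\[
t_{ij}:=\tanh\frac{\varphi_i(y)-\varphi_i(w)-\varphi_j(y)+\varphi_j(w)}{2\nu}.
\]
As in Barker's acceptance rule \cite{Barker}, the unknown normalizing constant does not appear in $t_{ij}$. The estimate requires one run of Algorithm \ref{alg:sample} and the answer of the string $(j)$ at $y$.

\begin{algorithm}[H]
\caption{\textbf{The random-strings method}}\label{alg:random}
Initialization: Given a point of $B$, let $x$, $u$ and $w$ be equal to it.\\
Iterative Step: Given $\alpha,\lambda>0$ and $\beta\ge0$ with $\alpha+\beta\le1$,\\
(i) put $y:=\alpha x+(1-\alpha-\beta)u+\beta w$, and let $G$ be the mean of $J$ independent estimates of $\nabla\Theta(y)$, computed in parallel;\\
(ii) replace $x$ and $u$ by $x^+:=P_B(x-\lambda G)$ and $u^+:=y+\alpha(x^+-x)$.
\end{algorithm}

All these points remain in $B$. The parameters, the type of estimate and the updates of $w$ are specified in the proof of Theorem \ref{thm:rand}.

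\subsection{The sorted-strings method}\label{sub:sorted}

Our deterministic method works in stages, each of which reduces the residual by a fixed factor. We describe one stage after rescaling. Here $B$ is the ball about the origin of some radius $D\ge1$. It contains a point $z\in C$ and a known point $u_0$ with $\res(u_0)\le\sqrt3$. Put
\[
f_i(x):=\sqrt{1+d(x,C_i)^2}-1 .
\]
These functions are convex, nonnegative, $1$-Lipschitz and $1$-smooth, with $f_i(z)=0$ and $f_i(u_0)\le1$. The parameters of the stage are
\[
\mu:=\frac6L,\quad N:=\big\lceil8D\sqrt\mu+16\ln^2m\big\rceil,\quad\tau:=\frac1{64N},\quad\delta:=\frac\tau L,\quad\eta:=\frac1{16\ln m}.
\]
Note that $\tau\le\eta^2/4\le\eta$. For a positive probability vector $p\in\mathbb R^m$, let
\[
\rho(p):=\begin{cases}
\delta\sum_i\ln(mp_i)&\text{if }m\delta\le1/40\quad\text{(the barrier case)},\\[2pt]
-\eta\sum_ip_i\ln(mp_i)&\text{if }m\delta>1/40\quad\text{(the entropy case)},
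\end{cases}
\]
and define the smoothed maximum $M(a):=\max_p\{\ip pa+\rho(p)\}$ of $a\in\mathbb R^m$. The maximizer $p$ is unique. Hence $M$ is convex, nondecreasing and differentiable, with $\nabla M(a)=p$. In the barrier case,
\begin{equation}\label{eq:slack}
p_i=\delta/s_i,\qquad\text{where }s_i:=r-a_i>0\text{ and }r:=\ip pa+m\delta .
\end{equation}
In the entropy case, $M(a)=\eta\ln(\frac1m\sum_ie^{a_i/\eta})$ and $p_i$ is proportional to $e^{a_i/\eta}$. In both cases $M(0)=0$ and
\begin{equation}\label{eq:M}
\tfrac{15}{16}\max_ia_i-\tfrac9{128}\le M(a)\le\max_ia_i\qquad(a\ge0).
\end{equation}
The upper bound holds because $\rho\le0$. For the lower bound, put the mass $15/16$ on a largest coordinate and spread the remaining mass uniformly. The value of $\rho$ is then at least $-(\ln16)/40$ in the barrier case and at least $-1/16$ in the entropy case.

\begin{algorithm}[H]
\caption{\textbf{One stage of the sorted-strings method}}\label{alg:sorted}
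Initialization: Put $k:=0$, $u_{-1}:=u_0$, and $\psi_i:\equiv0$ for all $i\in I$.\\
Iterative Step: Let $\Psi:=M(\psi_1,\dots,\psi_m)$ and $y_k:=2u_k-u_{k-1}$.\\
(i) Let $x$ minimize $\Psi+\frac\mu2\|\cdot-y_k\|^2$ over $B$, and put $a_i:=\psi_i(x)$.\\
(ii) Group the indices into classes by the value of $\lfloor\frac mL\ln(2/s_i)\rfloor$ in the barrier case, and of $\lfloor a_i/\tau\rfloor$ in the entropy case. Cut each class into as few disjoint strings of length at most $L$ as possible.\\
(iii) Receive the answers at $x$ of all these strings $S_t$, using $J$ strings per round. Let $j_t$ be the index returned by $S_t$, and put $b_i:=f_{j_t}(x)$ for $i\in S_t$. If $\max_ib_i\le7/8$, stop and output $x$.\\
(iv) For every $t$, replace $\psi_{j_t}$ by the maximum of $\psi_{j_t}$ and $f_{j_t}(x)+\ip{\nabla f_{j_t}(x)}{\cdot-x}$.\\
(v) If $M(b)\le M(a)+4\tau$, put $u_{k+1}:=x$ and increase $k$ by one (a serious step). Otherwise keep $k$ (a null step).
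\end{algorithm}

Each $\psi_i$ is convex and $1$-Lipschitz, and $0\le\psi_i\le f_i$. Since the strings partition $I$ and return their remotest sets,
\begin{equation}\label{eq:ab}
a_i\le f_i(x)\le b_i\quad(i\in I),\qquad\max_ib_i=\max_if_i(x).
\end{equation}

\section{Main Results}\label{sec:main}

We treat randomized methods first. Three lemmata lead to the upper bound and a fourth gives the lower bound.

\begin{lem}\label{lem:sample}
The index produced by Algorithm \ref{alg:sample} has the law $q(y)$. The expected number of rounds needed for $J$ independent runs in parallel is at most $\log_2(m(m+1))$.
\end{lem}

\begin{proof}
Every index $i$ leaves $S$ at some step. If $j$ is returned at that step, then $\varphi_i(y)\le\varphi_j(y)$ and $\xi_i\le\xi_j$. So the output maximizes $\varphi_i(y)/\nu+\xi_i$ over all of $I$, and Proposition \ref{prop:prob}(i) gives its law.

List $I$ by decreasing distance from $y$, breaking ties by increasing index. Each string returns its first member in this list. The returned indices are therefore the records of the sequence $(\xi_i)$, read in this order. By Proposition \ref{prop:prob}(ii), their number $X$ satisfies $\E2^X=\prod_{k=1}^m(1+1/k)=m+1$. For $J$ runs, Jensen's inequality gives $2^{\E\max_tX_t}\le J(m+1)\le m(m+1)$.
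\end{proof}

\begin{lem}\label{lem:var}
For all $w,y\in\HH$ we have $D_\Theta(w,y)\le\|w-y\|^2/\nu$. The corrected estimate (\ref{eq:est}) satisfies
\[
\E g=\nabla\Theta(y)\qquad\text{and}\qquad\E\|g-\nabla\Theta(y)\|^2\le\frac{16}\nu D_\Theta(w,y).
\]
\end{lem}

\begin{proof}
Let $\KL:=\sum_iq_i(y)\ln(q_i(y)/q_i(w))\ge0$. By the definition of $q$,
\[
\nu\,\KL=\Theta(w)-\Theta(y)-\sum_iq_i(y)\big(\varphi_i(w)-\varphi_i(y)\big),
\]
and hence
\begin{equation}\label{eq:split}
D_\Theta(w,y)=\sum_iq_i(y)D_{\varphi_i}(w,y)+\nu\,\KL .
\end{equation}
Also $\KL=\ln\E e^Y-\E Y$, where $Y:=(\varphi_i(w)-\varphi_i(y))/\nu$ and $i$ has the law $q(y)$. Since $|Y|\le\|w-y\|/\nu$ and $\nu\le\sigma$, Propositions \ref{prop:smooth} and \ref{prop:prob}(iii) bound each of the two terms in (\ref{eq:split}) by $\|w-y\|^2/(2\nu)$.

Let $\pi_{ij}:=q_i(y)q_j(w)$. Then $t_{ij}=(\pi_{ij}-\pi_{ji})/(\pi_{ij}+\pi_{ji})$. With $h_i:=\nabla\varphi_i(w)$, the vector $t_{ij}(h_i-h_j)$ is symmetric in $i$ and $j$, and so
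\[
\sum_{i,j}\pi_{ij}t_{ij}(h_i-h_j)=\frac12\sum_{i,j}(\pi_{ij}-\pi_{ji})(h_i-h_j)=\sum_iq_i(y)h_i-\nabla\Theta(w).
\]
It follows that $\E g=\nabla\Theta(y)$. Moreover,
\[
\E t_{ij}^2=\frac12\sum_{i,j}\frac{(\pi_{ij}-\pi_{ji})^2}{\pi_{ij}+\pi_{ji}}
\le\sum_{i,j}\big(\sqrt{\pi_{ij}}-\sqrt{\pi_{ji}}\big)^2
=2-2\Big(\sum_i\sqrt{q_i(y)q_i(w)}\Big)^2 .
\]
The last sum is at least $e^{-\KL/2}$ by Jensen's inequality, so $\E t_{ij}^2\le2\KL$. Since $\|h_i-h_j\|\le2$, Proposition \ref{prop:smooth} yields
\[
\E\|g-\nabla\Theta(y)\|^2\le\E\|g-\nabla\Theta(w)\|^2\le\frac4\sigma\sum_iq_i(y)D_{\varphi_i}(w,y)+16\,\KL .
\]
By (\ref{eq:split}), this is at most $16D_\Theta(w,y)/\nu$.
\end{proof}

Let $z^*$ minimize $\Theta$ over the weakly compact set $B$, and put $\Delta:=\Theta-\Theta(z^*)$. The next lemma is the one-step estimate behind the methods of \cite{Lan,AZ}. We include its proof for completeness.

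\begin{lem}\label{lem:step}
If $\alpha\lambda\le\nu/4$, then one step of Algorithm \ref{alg:random} satisfies, conditionally on $(x,u,w)$,
\begin{align*}
\E\Delta(u^+)+\frac\alpha{2\lambda}\E\|x^+-z^*\|^2\le{}&(1-\alpha-\beta)\Delta(u)+\beta\Delta(w)+\frac\alpha{2\lambda}\|x-z^*\|^2\\
&+\alpha\lambda\,\E\|G-\nabla\Theta(y)\|^2-\beta D_\Theta(w,y).
\end{align*}
\end{lem}

\begin{proof}
Lemma \ref{lem:var}, the characterization of the projection $x^+$, and Young's inequality give, respectively,
\begin{align*}
\Theta(u^+)&\le\Theta(y)+\alpha\ip{\nabla\Theta(y)}{x^+-x}+\tfrac\alpha{4\lambda}\|x^+-x\|^2,\\
\ip G{x^+-z^*}&\le\tfrac1{2\lambda}\big(\|x-z^*\|^2-\|x^+-z^*\|^2-\|x^+-x\|^2\big),\\
\ip{\nabla\Theta(y)-G}{x^+-x}&\le\lambda\|G-\nabla\Theta(y)\|^2+\tfrac1{4\lambda}\|x^+-x\|^2 .
\end{align*}
Add $\alpha$ times the last two inequalities to the first and take expectations. The terms containing $\|x^+-x\|^2$ cancel. It remains to observe that $\Theta(y)+\alpha\ip{\nabla\Theta(y)}{z^*-x}$ is the value at $\alpha z^*+(1-\alpha-\beta)u+\beta w$ of the tangent to $\Theta$ at $y$. It is therefore at most $\alpha\Theta(z^*)+(1-\alpha-\beta)\Theta(u)+\beta(\Theta(w)-D_\Theta(w,y))$.
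\end{proof}

\begin{lem}\label{lem:randlow}
Let $\dim\HH=\infty$, and let $Q$ be a positive integer with $2Q\le m$. Then $K:=\Kr$ satisfies
\[
\min\{K,\;JK/Q\}+1\ge\frac n{4\sqrt Q}.
\]
\end{lem}

\begin{proof}
Put $N:=\min\{K,\lfloor JK/Q\rfloor\}+1$, $c:=R/\sqrt{QN}$ and $\gamma:=c/(6N)$. For $1\le b\le Q$ and $1\le j\le N$, choose $v_{b,j}$ independently and uniformly from mutually orthogonal orthonormal sets, each with $W$ elements. By Bessel's inequality, every fixed $p\in B$ satisfies
\begin{equation}\label{eq:bessel}
\Pr\big(|\ip p{v_{b,j}}|>\gamma\big)\le R^2/(W\gamma^2).
\end{equation}
Write $x_{b,j}:=\ip x{v_{b,j}}$ and $x_{b,0}:=c$. Link $j$ of block $b$ is the constraint $x_{b,j-1}-x_{b,j}\le2\gamma$. Each block gives two sets, namely the points of $B$ satisfying its odd links and the points of $B$ satisfying its even links. The remaining $m-2Q$ sets equal $B$. All sets contain $c\sum_{b,j}v_{b,j}$.

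Fix a deterministic method with $K$ rounds. We may assume that it uses exactly $J$ strings in each round and that it is defined for arbitrary answers. We may also assume that its output lies in $B$, since projecting onto $B$ does not increase the residual.

Call an element of $I^{K\times J}$ a script. For each script we simulate the method, keeping for each block a counter $h_b$, initially $0$. The indices returned in each round are those of the script. For a set belonging to block $b$, the returned point is the projection onto the larger set obtained by omitting its links $j>h_b+1$. For the other sets it is the projection onto $B$. At the end of the round, $h_b$ is increased by one if a set containing link $h_b+1$ of block $b$ has been returned.

The counters depend only on the script. By induction, each simulated query, and the simulated output, depends only on those $v_{b,j}$ for which $j\le h_b$ at that time. A set never contains both links $h_b+1$ and $h_b+2$. Hence each simulated answer is a point of $B$ which is independent of all vectors occurring in its omitted links. At the end $h_b\le K$ and $\sum_bh_b\le JK$, so the script determines a block $b_*$ with $h_{b_*}<N$. The simulated output is independent of $v_{b_*,N}$.

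By (\ref{eq:bessel}) and a union bound, the following holds outside an event of probability at most $m^{JK}(JK+1)NR^2/(W\gamma^2)$. For every script, every simulated answer satisfies its omitted links, and the simulated output $x$ satisfies $|x_{b_*,N}|\le\gamma$. Choose $W$ so large that the exceptional probability is less than $1/2$.

Outside the exceptional event, every simulated answer is the true projection. Apply this to the script of the indices returned in the true run. By induction on the rounds, the true run coincides with the simulated one. At its output $x$, the violations of the $N$ links of block $b_*$ add up to at least $c-\gamma-2N\gamma\ge c/2$. The normals of the links of one set are mutually orthogonal and have norms at most $\sqrt2$. So the squared distances from $x$ to the two sets of this block add up to at least $c^2/(8N)$, and
\[
\res(x)\ge\frac c{4\sqrt N}=\frac R{4N\sqrt Q}.
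\]
If this number exceeded $\varepsilon$, every deterministic method, and hence every randomized one, would fail on the random family with probability greater than $1/2$. This contradicts the definition of $\Kr$. Thus $N\ge n/(4\sqrt Q)$.
\end{proof}

\begin{thm}\label{thm:rand}
There are absolute constants $c_1,c_2>0$ such that, if $\dim\HH=\infty$, then
\[
c_1\Big(n+\frac{\min\{n^2,n\sqrt m\}}J\Big)\le\Kr\le c_2\Big(n+\frac{\min\{n^2,n\sqrt m\}}J\Big)\ln^{3/2}m .
\]
The upper bound holds in every Hilbert space.
\end{thm}

\begin{proof}
Lemma \ref{lem:randlow} with $Q=1$ gives $\Kr\ge n/8$. With $Q=\min\{\lfloor m/2\rfloor,\lfloor n^2/64\rfloor\}$ it gives $J\Kr\ge n\sqrt Q/8$. These two inequalities prove the lower bound.

For the upper bound it suffices to produce a random point $\bar u\in B$ with $\E\Delta(\bar u)\le\sigma/6$, using an expected number of rounds of the stated order. Indeed, stop the method once it has used six times this number of rounds. By Markov's inequality, with probability at least $2/3$ it has finished and $\Delta(\bar u)\le\sigma$. Then (\ref{eq:theta}) gives $\res(\bar u)\le3\sigma=\varepsilon$. By Lemma \ref{lem:sample}, each step of Algorithm \ref{alg:random} takes $O(\ln m)$ rounds in expectation.

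\emph{Case 1: $m>n^2$.} Start at the origin and use plain estimates, so that $\E\|G-\nabla\Theta(y)\|^2\le1/J$. Let
\[
T:=\Big\lceil\frac{10R}{\sqrt{\nu\sigma}}+\frac{1296R^2}{J\sigma^2}\Big\rceil,\qquad\theta:=\min\Big\{\frac\nu8,\frac{R\sqrt J}{T^{3/2}}\Big\}.
\]
In step $k=1,\dots,T$, take $\beta=0$, $\alpha=2/(k+1)$ and $\lambda=\theta k$, and let $\bar u$ be the last value of $u$. Multiply the inequality of Lemma \ref{lem:step} by $k(k+1)$ and sum over $k$. This gives $T(T+1)\E\Delta(\bar u)\le R^2/\theta+2\theta T^3/J$, whence
\[
\E\Delta(\bar u)\le\frac{8R^2}{\nu T^2}+\frac{3R}{\sqrt{JT}}\le\frac\sigma6 .
\]
Since $T=O(n\sqrt{\ln m}+n^2/J)$, this case is proved.

\emph{Case 2: $m\le n^2$.} Use corrected estimates, and put $A:=32(1+L/J)/\nu$ and $\bar u_0:=0$. Phase $s=1,2,\dots$ starts Algorithm \ref{alg:random} at $\bar u_{s-1}$ and makes $T:=24\cdot2^s$ steps with
\[
\alpha:=\frac{12}T,\qquad\beta:=\frac1{2L},\qquad\lambda:=\frac1{\alpha A}.
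\]
Let $u_1,\dots,u_T$ be the resulting values of $u$, and let $\bar u_s$ be their mean. After every $L$ steps, $w$ is replaced by the mean of the last $L$ values of $u$. All $m$ projections of a new $w$ are obtained in $L$ rounds from strings of length one.

We have $\alpha\lambda\le\nu/4$ and $16\alpha\lambda/(\nu J)\le\beta$. So, by Lemma \ref{lem:var}, the second line of the inequality in Lemma \ref{lem:step} is nonpositive. By convexity and since $\Delta\ge0$ on $B$, the sum of $\Delta(w)$ over the steps of the phase is at most $L\Delta(\bar u_{s-1})+\sum_k\Delta(u_k)$. Summing over the phase, we obtain
\[
\alpha\sum_{k=1}^T\E\Delta(u_k)\le\frac32\E\Delta(\bar u_{s-1})+\frac{2\alpha R^2}\lambda,
\qquad\text{and so}\qquad
\E\Delta(\bar u_s)\le\frac18\E\Delta(\bar u_{s-1})+\frac{AR^2}{24\cdot4^s}.
\]
Since $\Delta(0)\le R\le AR^2$, induction gives $\E\Delta(\bar u_s)\le AR^24^{-s}$. We stop at the first $s$ for which this bound is at most $\sigma/6$. The total number of steps is
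\[
O\big(R\sqrt{A/\sigma}\big)=O\big((n+n\sqrt m/J)\sqrt{\ln m}\big),
\]
and there are $O(\ln n)$ phases. The reference points cost at most $T+L$ rounds per phase, so only an additional term $O(L\ln n)$ has to be accounted for. The function $t/\ln(et)$ increases on $[1,\infty)$ and $\sqrt m\le n$. Hence $m\ln(en)\le n\sqrt m\ln(e\sqrt m)$, and $L\ln n=O(n+(n\sqrt m/J)\ln m)$, as required.
\end{proof}

We now turn to deterministic methods. In the next two lemmata we use the notation of Subsection \ref{sub:sorted}, and $V$ is the envelope of the current $\Psi$, as in Proposition \ref{prop:moreau}. The first lemma explains the choice of the strings. Although only one set in each string is seen, the answers either certify the whole model at $x$ or improve it by a definite amount.

\begin{lem}\label{lem:null}
Every null step of Algorithm \ref{alg:sorted} increases $V(y_k)$ by at least $\tau/(4L)$.
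\end{lem}

\begin{proof}
We mark the updated functions by $^+$ and put $p:=\nabla M(a)$. The functions $\Psi$ and $\sum_ip_i\psi_i$ have the same directional derivatives at $x$. By the optimality of $x$ and the sum rule, there are $g_i\in\partial\psi_i(x)$ such that $\bar g:=\sum_ip_ig_i$ satisfies $\ip{\bar g+\mu(x-y_k)}h\ge0$ whenever $x+h\in B$. Expanding $\|x+h-y_k\|^2$, we see that for $A\in\mathbb R$ and $\zeta\in\HH$,
\begin{equation}\label{eq:gain}
\Psi^+(x+h)\ge\Psi(x)+A+\ip{\bar g+\zeta}h\ \text{ for all }h
\quad\Longrightarrow\quad V^+(y_k)\ge V(y_k)+A-\frac{\|\zeta\|^2}{2\mu}.
\end{equation}
Put $v_t:=f_{j_t}(x)-a_{j_t}\ge0$ and $\zeta_t:=\nabla f_{j_t}(x)-g_{j_t}$. The indices $j_t$ are distinct, and
\begin{equation}\label{eq:two}
\psi_i^+(x+h)\ge a_i+\ip{g_i}h\quad(i\in I),\qquad
\psi_{j_t}^+(x+h)\ge a_{j_t}+v_t+\ip{g_{j_t}+\zeta_t}h .
\end{equation}
We shall choose numbers $w_t\in[0,p_{j_t}]$, with sum $W$, and move the weight $w_t$ from the first minorant of $\psi^+_{j_t}$ in (\ref{eq:two}) to the second. Proposition \ref{prop:smooth} gives $\|\zeta_t\|^2\le2v_t$, and hence
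\begin{equation}\label{eq:cs}
\Big\|\sum_tw_t\zeta_t\Big\|^2\le2W\sum_tw_tv_t .
\end{equation}

\emph{The barrier case.} Since $\Psi^+\ge\sum_ip_i\psi_i^+ +\rho(p)$, the premise of (\ref{eq:gain}) holds with $A=\sum_tw_tv_t$ and $\zeta=\sum_tw_t\zeta_t$. By (\ref{eq:cs}), the increase of $V$ is at least $\frac12\sum_tw_tv_t$ whenever $W\le\mu/2=3/L$.

Suppose that $v_t>\tau+s_{j_t}/2$ for some $t$. Take $w_t:=\min\{p_{j_t},1/L\}$ for this $t$ and let the other weights be zero. Then $w_tv_t\ge\min\{\delta/2,\tau/L\}=\tau/(2L)$, as required.

Suppose next that $\sum_t|S_t|p_{j_t}v_t>\tau$. Within a string we have $|\ln(s_i/s_j)|\le L/m\le1$, so $\sum_t|S_t|p_{j_t}\le e<3$. The weights $w_t:=|S_t|p_{j_t}/L$ are therefore admissible and give an increase of at least $\tau/(2L)$.

If neither supposition holds, we claim that the step is serious. For $r'>\max_ib_i$, maximizing over each coordinate of the probability vector separately gives
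\[
M(b)\le r'-m\delta+\delta\sum_i\ln\frac{m\delta}{r'-b_i}.
\]
By (\ref{eq:slack}), this is an equality when $(b,r')$ is replaced by $(a,r)$. Take $r':=r+\tau$. For $i\in S_t$ we have
\[
r'-b_i=s_{j_t}+\tau-v_t\ge s_{j_t}\big(1-\min\{v_t/s_{j_t},1/2\}\big)>0,
\]
and so $\ln(s_i/(r'-b_i))\le L/m+2v_t/s_{j_t}$. Consequently,
\[
M(b)-M(a)\le\tau+\delta\sum_i\ln\frac{s_i}{r'-b_i}\le\tau+\delta L+2\sum_t|S_t|p_{j_t}v_t\le4\tau .
\]

\emph{The entropy case.} Let $p(S_t):=\sum_{i\in S_t}p_i$ and $E_t:=e^{v_t/\eta}-1$. For $i\in S_t$ we have $b_i\le a_i+\tau+v_t$. In a null step, therefore,
\[
4\tau<M(b)-M(a)\le\tau+\eta\ln\Big(1+\sum_tp(S_t)E_t\Big),
\]
so that $\sum_tp(S_t)E_t>3\tau/\eta$. Also $p(S_t)\le Le^{\tau/\eta}p_{j_t}\le3Lp_{j_t}$. Hence we may take $w_t:=\theta p(S_t)/(3L)$, with $\theta\in(0,1)$ chosen so that
\[
\omega:=\sum_tw_tE_t=\frac\tau{\eta L}\le1 .
\]
Then $W\le1/(3L)$. Put $p_i':=p_i-w_t$ if $i=j_t$, and $p_i':=p_i$ if $i$ was not returned. By (\ref{eq:two}),
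\[
e^{(\Psi^+(x+h)-\Psi(x))/\eta}\ge\sum_ip_i'\,e^{\ip{g_i}h/\eta}+\sum_tw_t(1+E_t)\,e^{\ip{\nabla f_{j_t}(x)}h/\eta}.
\]
The coefficients on the right are nonnegative and add up to $1+\omega$. By Jensen's inequality, the premise of (\ref{eq:gain}) holds with
\[
A=\eta\ln(1+\omega),\qquad\zeta=\frac1{1+\omega}\Big(\sum_tw_t\zeta_t+\sum_tw_tE_t\big(\nabla f_{j_t}(x)-\bar g\big)\Big).
\]
All gradients have norm at most one, and $v_t\le\eta E_t$. Thus (\ref{eq:cs}) gives $\|\zeta\|^2\le4W\eta\omega+8\omega^2$. Using $\mu=6/L$ and $\tau\le\eta^2/4$, we conclude that
\[
A-\frac{\|\zeta\|^2}{2\mu}\ge\eta\omega\Big(\ln2-\frac19-\frac16\Big)\ge\frac\tau{4L}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:stage}
Algorithm \ref{alg:sorted} stops after $O\big((D\sqrt L+L\ln^2m)\ln(mD)\big)$ rounds, at a point $x\in B$ with $\res(x)\le0.92\sqrt3$.
\end{lem}

\begin{proof}
At termination, (\ref{eq:ab}) gives $\res(x)^2\le161/64<3\cdot0.92^2$. Let $\Phi:=M(f_1,\dots,f_m)$, so that $\Psi\le\Phi$. By (\ref{eq:M}) we have $\Phi(z)=0$, $0\le\Phi(u_0)\le1$, and $\Phi(u_k)\ge3/4$ for all $k\ge1$, because the method did not stop at $u_k$. Put
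\[
d_k:=u_k-u_{k-1},\qquad h_k:=\mu(y_k-u_{k+1})=\mu(d_k-d_{k+1}).
\]
In a serious step, $\Phi(x)\le M(b)\le\Psi(x)+4\tau$. So Proposition \ref{prop:moreau} gives
\begin{equation}\label{eq:sub}
\Phi(w)\ge\Phi(u_{k+1})-4\tau+\ip{h_k}{w-u_{k+1}}\qquad(w\in B).
\end{equation}
Take $w=u_k$ and use the identity $\ip{h_k}{d_{k+1}}=\frac\mu2(\|d_k\|^2-\|d_{k+1}\|^2-\|d_{k+1}-d_k\|^2)$. Summing, we obtain for $k\le N$ that
\begin{equation}\label{eq:energy}
\Phi(u_k)+\frac\mu2\|d_k\|^2+\frac\mu2\sum_{j<k}\|d_{j+1}-d_j\|^2\le1+4N\tau=\frac{17}{16}.
\end{equation}
In particular, $\mu\|d_k\|^2\le5/8$; this also holds for $k=0$, since $d_0=0$.

We first count the serious steps. Let $Z_k:=\|u_k-z\|^2$. Direct expansion shows that
\[
Z_{k+1}-2Z_k+Z_{k-1}=2\ip{u_{k+1}-z}{d_{k+1}-d_k}+\|d_{k+1}+d_k\|^2-2\|d_{k+1}\|^2 .
\]
With $w=z$ in (\ref{eq:sub}), it follows for $k<N$ that
\[
\frac\mu2(Z_{k+1}-2Z_k+Z_{k-1})\le-\ip{h_k}{u_{k+1}-z}+\mu\|d_k\|^2\le-\frac34+\frac1{16}+\frac58=-\frac1{16}.
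\]
Since $Z_{-1}=Z_0\le4D^2$, the occurrence of $N$ serious steps would give $0\le Z_N\le4D^2-N(N+1)/(16\mu)<0$. Hence there are fewer than $N$ of them.

To count the null steps, we follow the current value $V(y_k)$. It starts at $0$, and it never exceeds $\Phi(u_k)+\frac\mu2\|d_k\|^2\le17/16$. Updating the model does not decrease $V$. So, by Proposition \ref{prop:moreau}, the change of the current value in a serious step is at least
\[
\ip{h_k}{y_{k+1}-y_k}=\frac\mu2\big(\|d_k\|^2-\|d_{k+1}\|^2\big)-\frac{3\mu}2\|d_{k+1}-d_k\|^2 .
\]
By (\ref{eq:energy}), these changes add up to at least $-3\cdot17/16$. The null steps therefore gain at most $17/4$ in total. By Lemma \ref{lem:null}, there are at most $17L/\tau$ of them. Altogether the method makes $O(LN)=O(D\sqrt L+L\ln^2m)$ iterative steps.

Finally, we count the strings of one step. Since $M(a)\le V(y_k)\le17/16$, (\ref{eq:M}) gives $0\le a_i\le5/4$. In the barrier case, $\delta\le s_i\le2$, so there are at most $1+\frac mL\ln(2/\delta)$ classes. In the entropy case there are at most $1+2/\tau\le1+80m/L$ classes. Cutting the classes adds at most $m/L\le J$ strings. Thus one step takes $O(\ln(2/\delta))=O(\ln(mD))$ rounds.
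\end{proof}

For affine sets there is a simpler method, which uses a fixed partition and loses no logarithms. It accumulates supporting hyperplanes, as in \cite{Pang}, and also queries running means.

\begin{lem}\label{lem:affine}
Suppose that all $C_i$ are affine, and fix a partition of $I$ into at most $J$ strings of length at most $L$. Then a deterministic method using these strings finds $x$ with $\res(x)\le\varepsilon$ in at most $3\lceil n\sqrt{2L}\rceil$ rounds.
\end{lem}

\begin{proof}
Put $T:=\lceil n\sqrt{2L}\rceil$ and $r:=R/\sqrt T$. The map $e_i(x):=x-P_ix$ is affine, being an orthogonal projection of $x-z$. Each answer $(i,P_iy)$ determines the affine set
\[
\{x\mid\ip{x-P_iy}{e_i(y)}=0\}=\{x\mid\ip{e_i(x)}{e_i(y)}=0\},
\]
which contains $z$ and lies at distance $d(y,C_i)$ from $y$. Let $A$ be the intersection of all such sets found so far, initially $\HH$. Repeatedly query $x:=P_A0$. If $\res(x)>r$, then $\|P_A0\|^2$ increases by more than $r^2$, which can happen at most $T$ times. Otherwise accept $x$ as the next point $x_k$, and query also the mean $\bar x_k$ of $x_1,\dots,x_k$. The point $\bar x_T$ is reached within $3T$ rounds.

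Fix a string $S$ and let $G_k:=\max_{i\in S}\|\sum_{l\le k}e_i(x_l)\|^2=k^2\max_{i\in S}d(\bar x_k,C_i)^2$, with $G_0:=0$. Let $i$ be returned by $S$ at $\bar x_k$. Let $k'<k$ be the last number such that $i$ was returned at $\bar x_{k'}$, with $k':=0$ if there is none. By construction, $e_i(x_k)$ is orthogonal to $\sum_{l\le k'}e_i(x_l)$. Hence
\[
G_k-G_{k-1}\le2\sum_{k'<l<k}\ip{e_i(x_l)}{e_i(x_k)}+\|e_i(x_k)\|^2\le2(k-k')r^2 .
\]
For each $i\in S$, the corresponding differences $k-k'$ add up to at most $T$. Thus $G_T\le2LTr^2=2LR^2$, and $\res(\bar x_T)\le R\sqrt{2L}/T\le\varepsilon$.
\end{proof}

The last lemma shows that no deterministic choice of strings can do substantially better.

\begin{lem}\label{lem:detlow}
Let $\dim\HH=\infty$, and let $Q$ and $T$ be positive integers with $3QJ\le m$. For every deterministic method with $TQ$ rounds there are closed affine sets, with $d(0,C)\le R$, for which its output $x$ satisfies $\res(x)\ge R/(5T\sqrt Q)$.
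\end{lem}

\begin{proof}
We build the sets while the method runs. Put $c:=R/\sqrt{2TQ}$. There are $Q$ blocks. The links of block $b$ are the affine functions
\[
\ell_{b,1}(x):=\ip x{v_{b,1}}-c,\qquad\ell_{b,j}(x):=\tfrac1{\sqrt2}\ip x{v_{b,j}-v_{b,j-1}}\quad(j\ge2).
\]
They are created in the order of $j$. To create $\ell_{b,j}$, we choose a unit vector $v_{b,j}$ orthogonal to all previously chosen vectors and to all query points so far, including the current one. The first link of a block that has not yet been created is called pending. At the current query point $y$, the value that a pending link will take is already known. It is $-c$ or $-\ip y{v_{b,j-1}}/\sqrt2$. All later links of the block will vanish at $y$.

Each link is given, when it is created, to exactly $J$ indices from a fixed pool of $3QJ$ indices. The set $C_i$ will be the common zero set of the links given to $i$, or $\HH$ if there are none. The run is divided into $T$ epochs, each consisting of $Q$ rounds followed by a closing. An index is \emph{free} if it belongs to the pool and has received no link in the current epoch or in the preceding closing.

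\emph{A round.} Let $y$ be the query point, and let $\ell^*$ be a pending link with the largest $\ell^*(y)^2$. The score of $i$ is the sum of $\ell(y)^2$ over the links that $i$ already holds, increased by $\ell^*(y)^2$ if $i$ is free. Each string returns its first index of maximal score. Create $\ell^*$ and give it to $J$ free indices, among them all free indices that were returned. Together with a returned index $i$, return the point $y-\sum\ell(y)\nabla\ell$, where the sum is over the links that $i$ now holds.

\emph{A closing.} Create the $Q$ pending links and give them to disjoint groups of $J$ free indices. The last closing takes place after the output $x$ is announced, and its vectors are chosen orthogonal to $x$ as well.

At least $2QJ$ indices are free at the start of an epoch, so the construction is possible. The successor of a link, if it is ever created, is created no later than the next closing. Until that closing is over, the holders of the link are not free. So no index holds two consecutive links of a block. The gradients of the links held by $i$ are thus orthonormal, and
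\begin{equation}\label{eq:links}
d(y,C_i)^2=\sum\ell(y)^2,\qquad P_iy=y-\sum\ell(y)\nabla\ell,
\end{equation}
where the sums are over all links that $i$ eventually holds.

We check that the answers were correct. Consider a round with query point $y$. Links created in later epochs come after the links pending in this round, so they vanish at $y$. An index that was not free at the start of the round receives no further link in the current epoch. A free index receives at most one, and the square of its value at $y$ is at most $\ell^*(y)^2$. If a free index was returned, this link is $\ell^*$ itself. By (\ref{eq:links}), $d(y,C_i)^2$ is at most the score of $i$, with equality for returned indices, and the returned points are the true projections. Each string has therefore returned its first remotest set.

In total $2TQ$ links are created. So $c\sum v_{b,j}$ has norm $R$, and it belongs to $C$. Let block $b$ have $N_b$ links. Since $\ip x{v_{b,N_b}}=0$, the Cauchy--Schwarz inequality gives $\sum_j\ell_{b,j}(x)^2\ge c^2/(2N_b)$. As $\sum_bN_b=2TQ$ and every link has $J$ holders,
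\[
3QJ\res(x)^2\ge\sum_id(x,C_i)^2\ge J\sum_{b=1}^Q\frac{c^2}{2N_b}\ge\frac{JQc^2}{4T}.
\]
Hence $\res(x)^2\ge R^2/(24T^2Q)$.
\end{proof}

\begin{thm}\label{thm:det}
There are absolute constants $c_3,c_4>0$ such that, if $\dim\HH=\infty$, then
\[
c_3\min\big\{n^2,n\sqrt{m/J}\big\}\le\Kd\le c_4\min\big\{n^2,\;(n\sqrt L+L\ln^2m\,\ln n)\ln(mn)\big\}.
\]
In particular, the two bounds differ by a factor $O(\ln^4(mn))$. For affine sets and $J\le m/3$, the optimal number of rounds is of the exact order $\min\{n^2,n\sqrt{m/J}\}$. The upper bounds hold in every Hilbert space.
\end{thm}

\begin{proof}
If $m<3J$, the lower bound follows from $\Kd\ge\Kr\ge n/8$. Otherwise let $Q:=\min\{\lfloor m/(3J)\rfloor,\lfloor n^2/100\rfloor\}\ge1$. Suppose that a deterministic method succeeds on all affine families in $K$ rounds, and let $T:=\max\{1,\lceil K/Q\rceil\}$. After adding idle rounds, Lemma \ref{lem:detlow} gives $T\ge n/(5\sqrt Q)\ge2$. Hence $K>(T-1)Q\ge n\sqrt Q/10$, which is the lower bound.

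By (\ref{eq:fejer}), successive projections onto the remotest set reach a point with residual at most $\varepsilon$ within $n^2+1$ rounds. For the other upper bound, start at the origin, whose residual is at most $R$. Given a point of $B$ with residual at most $\varrho\in(\varepsilon,R]$, rescale the space by $\sqrt3/\varrho$ and apply Lemma \ref{lem:stage} with $D=\sqrt3R/\varrho$. This replaces $\varrho$ by $0.92\varrho$. There are $O(\ln n)$ stages, and their values of $D$ form a geometric progression with sum $O(n)$. Adding their costs gives the stated bound.

The comparison of the two bounds follows from $L\le2m/J$ and from $L\le n\sqrt L$ for $L\le n^2$. The assertion on affine sets follows from the first paragraph, the bound $n^2+1$, and Lemma \ref{lem:affine}.
\end{proof}

Since $\Kd\le n^2+1\le65\Kr^2$, randomization can at best give a quadratic improvement. Up to logarithms, this improvement occurs.

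\begin{cor}
Let $\dim\HH=\infty$, $J=\lceil n\rceil$ and $m=J^3$. Then $\Kd\ge c_3n^2$, whereas $\Kr=O(n\ln^{3/2}n)$.
\end{cor}

\begin{proof}
Substitute these values in Theorems \ref{thm:rand} and \ref{thm:det}.
\end{proof}

Theorem \ref{thm:det} shows that the linear speed-up requires randomness. It also requires a combining step other than a convex combination, and it cannot be had from a fixed partition.

\begin{cor}
Let $\dim\HH=\infty$.
\begin{enumerate}
\item[(i)] If each iterate is a convex combination of projections of the preceding one, as in the ROC methods of \cite{CNR}, then at least $n^2/16$ iterations are needed in the worst case, whatever the strings and the weights are.
\item[(ii)] If the strings form a fixed partition of $I$ into $J$ parts, then even a randomized method needs at least $c_1\min\{n^2,n\sqrt{m/J}\}$ rounds in the worst case.
\end{enumerate}
\end{cor}

\begin{proof}
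(i) We use the classical example of two lines. Choose a plane with coordinates $(s,t)$ in which the starting point is $(R,0)$, and let $\sin\theta=2/n$. Let the family consist of copies of the two lines $t=\pm s\tan\theta$. Both projections preserve the wedge $|t|\le s\tan\theta$, and on it they multiply $s$ by at least $\cos2\theta=1-8/n^2$. The same is true of their convex combinations. On the wedge the residual is at least $2s/n$. So $k$ iterations suffice only if $1-8k/n^2\le(1-8/n^2)^k\le1/2$.

(ii) Let the longest string have $m'\ge m/J$ indices. If $m'=1$, the claim follows directly from Theorem \ref{thm:rand}. Otherwise let all sets outside this string equal $\HH$. The method is then a method with one string for $m'$ sets, and Theorem \ref{thm:rand} applies with $J=1$.
\end{proof}

Finally, under linear regularity our bounds become rates of strong convergence.

\begin{cor}
Suppose that $d(x,C)\le\kappa\res(x)$ for all $x\in\HH$, with a known $\kappa\ge5$. Then there is a deterministic method producing points $x^s$ that converge strongly to some $x^*\in C$, with $\|x^s-x^*\|\le4R\,2^{-s}$, where each point costs the number of rounds given by Theorem \ref{thm:det} for $n=2\kappa$. The same holds almost surely for a randomized method, with an expected cost per point of the order given by Theorem \ref{thm:rand} for $n=2\kappa$.
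\end{cor}

\begin{proof}
Put $x^0:=0$ and $R_s:=R\,2^{-s}$. If $d(x^s,C)\le R_s$, run the method from $x^s$ with radius $R_s$ and accuracy $R_s/(2\kappa)$. In the randomized case, test the output with the string $I$ and repeat until it succeeds. The output $x^{s+1}$ satisfies $d(x^{s+1},C)\le R_{s+1}$. The outputs of all the methods used lie within distance $2R_s$ of $x^s$, and the assertion follows by summing a geometric series.
\end{proof}

\section{Concluding Comments}\label{sec:concl}

We have determined, up to logarithmic factors, the best possible speed of Skeletal SA methods with remotest set responses, for every number of strings. The question in \cite{CNR} about other combining steps thereby receives a quantitative answer. In the worst case, additional strings are worth nothing under convex combinations. They are worth a factor of up to about $\sqrt J$ under the best deterministic rule, and a factor of about $J$, until the level $R/\varepsilon$ is reached, under the best randomized rule.

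Our measure of cost is the number of synchronizations when at most $J$ projections are reported at a time. It does not include the work done inside a string to find its remotest set, or the work of the combining step. The latter consists of explicit vector operations in Algorithm \ref{alg:random}, but it is a convex program in Algorithm \ref{alg:sorted}. The upper bounds are proved for metric projections, and not for the general cutters of \cite{CNR}.

Two questions remain open. We do not know which of the logarithmic factors are necessary. We also do not know whether, for general convex sets and many strings, the deterministic bound can be attained with a fixed partition, as it can for affine sets by Lemma \ref{lem:affine}.

\begin{thebibliography}{99}
\small
\bibitem{Agmon} S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 382--392.
\bibitem{AZ} Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. 18 (2018), no. 221, 1--51.
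\bibitem{BRZ} C. Bargetz, S. Reich and R. Zalas, Convergence properties of dynamic string-averaging projection methods in the presence of perturbations, Numer. Algorithms 77 (2018), 185--209.
\bibitem{Barker} A. A. Barker, Monte Carlo calculations of the radial distribution functions for a proton-electron plasma, Aust. J. Phys. 18 (1965), 119--133.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, Conference on Learning Theory, 2021.
\bibitem{CEH} Y. Censor, T. Elfving and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 101--113.
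\bibitem{CNR} Y. Censor, A. Nisenbaum and S. Reich, Remotest operator control string-averaging methods in feasibility-seeking, arXiv:2611.30201 (2026).
\bibitem{CZ} Y. Censor and A. J. Zaslavski, Convergence and perturbation resilience of dynamic string-averaging projection methods, Comput. Optim. Appl. 54 (2013), 65--76.
\bibitem{DHN} J. A. De Loera, J. Haddock and D. Needell, A sampling Kaczmarz--Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. 39 (2017), S66--S87.
\bibitem{GV} J.-L. Goffin and J.-P. Vial, Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method, Optim. Methods Softw. 17 (2002), 805--867.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13--30.
\bibitem{Kiwiel} K. C. Kiwiel, Proximity control in bundle methods for convex nondifferentiable minimization, Math. Program. 46 (1990), 105--122.
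\bibitem{KRZ} V. I. Kolobov, S. Reich and R. Zalas, Weak, strong, and linear convergence of a double-layer fixed point algorithm, SIAM J. Optim. 27 (2017), 1431--1458.
\bibitem{Lan} G. Lan, An optimal method for stochastic composite optimization, Math. Program. 133 (2012), 365--397.
\bibitem{LZ} Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization, arXiv:2601.14680 (2026).
\bibitem{MTM} C. J. Maddison, D. Tarlow and T. Minka, A* sampling, Advances in Neural Information Processing Systems 27, 2014.
\bibitem{MS} T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 393--404.
\bibitem{NRP} I. Necoara, P. Richt\'arik and A. Patrascu, Randomized projection methods for convex feasibility: conditioning and convergence rates, SIAM J. Optim. 29 (2019), 2814--2852.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
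\bibitem{Nes04} Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127--152.
\bibitem{Pang} C. H. J. Pang, Set intersection problems: supporting hyperplanes and quadratic programming, Math. Program. 149 (2015), 329--359.
\bibitem{Renyi} A. R\'enyi, Th\'eorie des \'el\'ements saillants d'une suite d'observations, Ann. Fac. Sci. Univ. Clermont-Ferrand 8 (1962), 7--13.
\bibitem{SCF} A. Scagliotti and P. Colli Franzone, A piecewise conservative method for unconstrained convex optimization, Comput. Optim. Appl. 81 (2022), 251--288.
\bibitem{SSZ} S. Shalev-Shwartz and T. Zhang, Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization, Math. Program. 155 (2016), 105--145.
\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29, 2016.
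\bibitem{ZS} Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465.
\end{thebibliography}

\end{document}
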